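# Cryptographic Barriers to Manipulation in Judgment Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether computational hardness can prevent strategic manipulation in judgment aggregation, rather than merely make it difficult in the worst case. For individual agents who rank outcomes by Hamming distance, we construct efficiently samplable agendas on which it does. (1) Assuming collision-resistant hash functions with polynomial-size formulas, there are agendas on which every complete, consistent, unanimous and strategy-proof procedure is almost dictatorial, and on which every agent can manipulate the premise-based procedure at almost every profile. Yet no efficient algorithm finds any manipulation of that procedure with non-negligible probability, even if it chooses the whole profile. (2) Assuming that sparse noisy parity equations are hard, an agenda of parity formulas in at most six variables each can be indistinguishable from one on which the premise-based procedure is strategy-proof, while the holder of a secret manipulates it at almost every profile. (3) Assuming one-way functions, winner determination for the distance-based procedure can be easy at typical profiles while manipulation is hard, a possibility raised by Endriss, Grandi and Porello. The number of agents is odd, polynomially bounded in (1), and fixed in (2) and (3).

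## 1. Introduction

In judgment aggregation (JA), a group has to turn its members' views on logically connected propositions into one collective view (List & Pettit, 2002). A standard way of keeping that view consistent is the *premise-based procedure* (PBP): vote on the propositional variables and infer the rest. Here is an instance:

|         | $p$ | $q$ | $p\vee q$ | $p\leftrightarrow q$ |
|---------|-----|-----|-----|-----|
| Agent 1 | No  | No  | No  | Yes |
| Agent 2 | No  | Yes | Yes | No  |
| Agent 3 | Yes | No  | Yes | No  |
| PBP     | No  | No  | No  | Yes |

Agent 3 disagrees with the outcome on three propositions. If she pretends to share the views of agent 2, then those views prevail, and she disagrees with them on only two. So lying pays.

In voting, such incentives are unavoidable (Gibbard, 1973; Satterthwaite, 1975). Bartholdi, Tovey, and Trick (1989) suggested that they might be harmless if profitable lies are too hard to compute. Endriss, Grandi, and Porello (2012) brought this idea to JA and proved that manipulating the PBP is NP-complete. They also cautioned that worst-case hardness need not protect anyone, and asked whether a gap in complexity between running a procedure and manipulating it can persist on typical instances.

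For voting with polynomially many alternatives, there is a well-known obstacle. Under every rule that is far from the strategy-proof ones, a small random lie at a random profile succeeds with inverse-polynomial probability (Mossel & Rácz, 2015). We show that in JA, where an agent has exponentially many judgment sets to choose from, complete protection is possible.

- **Escaping an impossibility theorem.** From any sufficiently compressing function $h$ given by formulas, we build an agenda that, with overwhelming probability, has three properties (Theorem 8). First, every complete, consistent, unanimous and strategy-proof procedure lets one agent decide all but an $\varepsilon$-fraction of the agenda, for an $\varepsilon$ of our choice. This survives approximate versions of the last two axioms and the removal of a small fraction of the judgment sets. Second, at almost every profile, every agent can manipulate the PBP and gain an $\Omega(\varepsilon)$-fraction of the agenda. Third, *every* manipulation of the PBP, at any profile and with any gain, reveals a collision of $h$. So if $h$ is collision-resistant, the PBP is strategy-proof against efficient agents, on an agenda where no anonymous, unanimous, complete and consistent procedure is truly strategy-proof.

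- **Short formulas and backdoors.** For a fixed number of agents, we describe random agendas of parity formulas, in at most six variables each, on which the PBP is strategy-proof with high probability. A secret can be planted in such an agenda, and whoever knows it gains a constant fraction of the agenda at almost every profile. If sparse noisy parity equations are hard, no efficient outsider can detect the change or find a manipulation (Theorem 12).

- **The distance-based procedure.** Endriss et al. raised their question specifically for the distance-based procedure. Assuming one-way functions, and for a fixed number of agents, we give agendas on which its outcome is easy to compute at typical profiles, while deciding whether such a profile can be manipulated is hard (Theorem 13).

The first of these is the main result. All three concern agendas constructed for the purpose, and we make no claim that agendas met in practice enjoy the same protection.

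Section 2 fixes the framework, and Sections 3, 4 and 5 prove the three results in turn. Section 6 compares them with earlier work and Section 7 lists open problems. The reader is assumed to know the standard concentration inequalities. Each cryptographic assumption is stated where it is used.

## 2. The Formal Framework

We work in the model of Endriss et al. (2012), to which we add a computational notion of strategy-proofness.

### 2.1 Notation and Terminology

An *agenda* $\Phi$ consists of a finite set $\Phi^+$ of non-negated propositional formulas together with their negations. The connectives include $\leftrightarrow$, and tautologies and contradictions are permitted. We write $\mathcal J(\Phi)$ for the set of complete and consistent subsets of $\Phi$, which we simply call *judgment sets*. The *Hamming distance* $H(J,J')$ counts the formulas of $\Phi^+$ on which $J$ and $J'$ differ.

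We specify agendas by lists of formulas, possibly with several *copies* of the same formula. Like Endriss et al., we pad entries with conjuncts $\top$ to make them distinct and non-negated. Among the copies of a variable, one is left unpadded.

There are $n\geqslant 3$ agents, with $n$ odd. A *profile* is a tuple $\boldsymbol J\in\mathcal J(\Phi)^n$. In a *random profile*, the judgment sets are induced by independent, uniformly random truth assignments.

An agenda is *closed under variables* if it contains every variable occurring in it. Judgment sets then correspond one-to-one to truth assignments, which we call *ballots*, and we identify the two. On such an agenda, a random profile is uniformly distributed.

### 2.2 Judgment Aggregation Procedures

**Definition 1.** *A **procedure** on a domain $\mathcal D\subseteq\mathcal J(\Phi)$ is a function $F:\mathcal D^n\to\mathcal J(\Phi)$.*

Thus, all our procedures are complete and consistent. The domain is $\mathcal J(\Phi)$ unless stated otherwise.

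On an agenda closed under variables, the PBP returns the coordinatewise majority of the ballots. It is anonymous and runs in polynomial time. The *distance-based procedure* (DBP) returns a judgment set $J$ minimising $\sum_i H(J,J_i)$. We break ties lexicographically.

An agent is *pivotal* on a variable if the other agents are evenly split on it. Put
$$\theta=\binom{n-1}{(n-1)/2}2^{-(n-1)},\qquad\text{so that}\qquad \tfrac1n\leqslant\theta\leqslant\tfrac12 .$$

**Fact 1.** *Let $x$ be an agent's ballot, $y$ the outcome of the PBP, and $S$ the set of variables on which she is pivotal.*

*(i) The outcomes she can bring about are those that agree with $y$ outside $S$. As $y$ agrees with $x$ on $S$, each of them differs from $x$ wherever $y$ does.*

*(ii) In a random profile, each variable lies in $S$ with probability $\theta$. If it does not, then $x$ and $y$ differ on it with probability $1/2$. Different variables are independent.*

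### 2.3 Strategy-Proofness

**Definition 2.** *A **manipulation** of $F$ consists of a profile $\boldsymbol J\in\mathcal D^n$, an agent $i$ and a report $J_i'\in\mathcal D$ for which the **gain***
$$H(J_i,F(\boldsymbol J))-H(J_i,F(\boldsymbol J_{-i},J_i'))$$
*is positive. $F$ is **strategy-proof** if it has no manipulation.*

An algorithm is *efficient* if it runs in probabilistic polynomial time. A function is *negligible* if it vanishes faster than every inverse polynomial. An *agenda generator* is an efficient algorithm that takes a security parameter in unary and returns an agenda.

**Definition 3.** *A procedure is **computationally strategy-proof** for an agenda generator if every efficient algorithm, given the generated agenda, outputs a manipulation with only negligible probability.*

The algorithm chooses the manipulator's true judgment set, her lie, and the judgment sets of everyone else. The definition therefore implies hardness on average under every efficiently samplable distribution of profiles. Finding a manipulation of the PBP is an NP search problem, so some unproven assumption is needed to separate Definition 3 from Definition 2.

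## 3. Escaping an Impossibility Theorem

In this section we construct an agenda on which strategy-proofness forces a near-dictatorship, while the PBP is computationally strategy-proof.

### 3.1 Problem Definition

An impossibility that depends on tiny gains is not much of an obstacle. We therefore work with approximate axioms.

**Definition 4.** *A procedure $F$ on $\mathcal D$ is:*

*(i) **$\delta$-unanimous** if $H(J,F(J,\ldots,J))\leqslant\delta|\Phi^+|$ for all $J\in\mathcal D$;*

*(ii) **$\delta$-strategy-proof** if no manipulation has gain above $\delta|\Phi^+|$;*

*(iii) **$\varepsilon$-dictatorial** if some agent $i$ has $H(J_i,F(\boldsymbol J))\leqslant\varepsilon|\Phi^+|$ for all $\boldsymbol J\in\mathcal D^n$.*

By *unanimous* we mean $0$-unanimous, which the PBP is. Some slack in (iii) is unavoidable: a dictator can leave the choice between two closest judgment sets to a second agent without creating a manipulation (cf. Dokow & Falik, 2012).

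The classical impossibility theorems of JA are of no help here, because they assume independence. Independence follows from strategy-proofness for *all* closeness-respecting preferences (Dietrich & List, 2007), but not from strategy-proofness for Hamming preferences alone.

We also want to rule out a cheap solution, in which the impossibility is caused by a few special judgment sets that nobody can write down. So we shall prove it for every sufficiently large domain. What is hard to find will be certain *pairs* of ordinary judgment sets.

A *collision* of a function is a pair of distinct inputs with the same value.

**Assumption 1.** *For every polynomial $p$, some efficient algorithm, given $\lambda$ in unary, outputs formulas for the bits of a function $h:\{0,1\}^{p(\lambda)}\to\{0,1\}^\lambda$, such that every efficient algorithm finds a collision of $h$ with only negligible probability.*

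This holds if standard lattice problems are hard to approximate within polynomial factors in the worst case. In that event $u\mapsto Au\bmod q$, for a random matrix $A$ and a suitable polynomially bounded $q$, is collision-resistant (Ajtai, 1996; Micciancio & Regev, 2007). It has polynomial-size formulas because iterated addition does. We shall not use Assumption 1 before Corollary 9.

### 3.2 The Agenda

Fix $m\geqslant2$ and $\lambda\geqslant1$, and put
$$k=16n\lambda,\qquad \ell=\Big\lceil\log_2\Big(24\tbinom m2\Big)\Big\rceil,\qquad \delta=\frac1{4(m+110)},\qquad \varepsilon=\frac{43}{m+109}.$$
A ballot is a triple $x=(v,c,w)$. The *main variables* carry $v\in\{0,1\}^m$, while $c\in\{0,1\}^\ell$ is a *label* and $w\in\{0,1\}^k$ is a *salt*. The ballots sharing a given $v$ form a *cluster*, which we identify with the vertex $v$ of the $m$-cube. A *square* is a two-dimensional face of that cube.

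Let each label name two coordinates $i<j$ and a bijection $\sigma:\{0,1\}^2\to\{1,2,3,4\}$, in such a way that all $24\binom m2$ possibilities are named. Using the data named by $c$, define the *role* of $x$ to be $\rho(x)=\sigma(v_i,v_j)$. The *site* of $x$ consists of $c$ and of $v$ with $v_i$ and $v_j$ set to $0$. A site thus singles out a square and numbers its corners. A ballot is determined by its site, role and salt.

Let $h:\{0,1\}^{k+2}\to\{0,1\}^\lambda$ be any function given by formulas. Let $\bar h(u)\in\{0,1\}^{2\lambda}$ consist of $h(u)$ and the first $\lambda$ bits of $u$. Let $\pi$ be an invertible affine map of $\mathbb F_2^{k+2}$. Encoding roles by two bits, set
$$g(r,w)=\bar h(\pi(r,w)).$$
Applying $\pi$ to a collision of $g$ gives a collision of $h$. The *key* of $x$ consists of its site and the value $g(\rho(x),w)$.

We attach to each ballot 109 *tags*, counted with multiplicity:

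- the *cluster tag* $v$, with multiplicity 24;
- the *salt tag* $g(1,w)$, with multiplicity 1;
- for each pair of roles $r<s$, a *pair tag* with multiplicity $\kappa_{rs}$, consisting of the key and the role, except that role $s$ is recorded as $r$.

The multiplicities, which add up to 84, are
$$\kappa_{23}=24,\quad\kappa_{12}=20,\quad\kappa_{13}=16,\quad\kappa_{34}=12,\quad\kappa_{14}=8,\quad\kappa_{24}=4.$$
For ballots $x,y$ whose clusters are at distance $d$ in the cube, define the *coarse distance*
$$D(x,y)=2d+\text{the number of tags on which $x$ and $y$ differ}.$$

We want Hamming distance to be nearly proportional to $D$. To this end we encode the tags with the code of Alon, Goldreich, Håstad, and Peralta (1992). Pad all tags to length $L=m+\ell+2\lambda+2$. Let $Q$ be the least power of two with $Q\geqslant220L(\ell+k+1)$, and put $\omega=55QL$. Then
$$109\cdot QL/2<\omega\qquad\text{and}\qquad\omega(\ell+k+1)\leqslant Q^2/4.\tag{1}$$
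View $\mathbb F_Q$ as the vector space $\mathbb F_2^{\log Q}$, with its standard inner product.

**Definition 5.** *The agenda $\Phi=\Phi(h,\pi)$ lists $Q^2$ copies of each main variable and $\omega$ copies of each other variable. For each of the 109 tags, with bits $t_1,\ldots,t_L$, and for all $\alpha,\beta\in\mathbb F_Q$, it also lists a formula expressing*
$$\Big\langle\beta,\ \sum_{j=1}^L t_j\alpha^{j-1}\Big\rangle=1.$$

Each of these formulas is a parity of tag bits. Roles and sites are given by a case distinction over $O(m^2)$ labels, and $\pi$ is given by parities. So $\Phi$ can be built in time polynomial in $n$, $m$, $\lambda$ and the size of $h$. It is closed under variables, and
$$(m+109)Q^2\leqslant|\Phi^+|\leqslant(m+110)Q^2.$$

**Lemma 2.** *Let $x,y,z$ be ballots.*

*(i) The formulas of a tag contribute $0$ to $H(x,y)$ if $x$ and $y$ agree on that tag, and between $Q^2/2-QL/2$ and $Q^2/2$ otherwise.*

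*(ii) If $D(x,y)<D(x,z)$, then $H(x,z)-H(x,y)>\delta|\Phi^+|$.*

*(iii) If $x$ and $y$ lie in the same cluster, then $H(x,y)\leqslant\varepsilon|\Phi^+|$.*

*Proof.* The polynomials of two distinct tag values agree at fewer than $L$ points $\alpha$. At every other point, exactly $Q/2$ vectors $\beta$ separate them. This proves (i). Summing over all formulas and using (1), we obtain
$$-\omega<H(x,y)-\tfrac{Q^2}2D(x,y)\leqslant\omega(\ell+k).$$
Hence the difference in (ii) exceeds $Q^2/2-\omega(\ell+k+1)\geqslant Q^2/4\geqslant\delta|\Phi^+|$. In (iii) we have $D(x,y)\leqslant85$, so $H(x,y)\leqslant43Q^2\leqslant\varepsilon|\Phi^+|$. □

### 3.3 Manipulation of the Premise-Based Procedure

We first show that manipulations cannot be found without breaking $h$.

**Lemma 3.** *For every $\pi$, a collision of $h$ can be computed in polynomial time from $\pi$ and any manipulation of the PBP on $\Phi(h,\pi)$.*

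*Proof.* Let $x$ be the manipulator's true ballot, $y$ the truthful outcome and $z$ the manipulated outcome, with salts $w_x,w_y,w_z$. We claim that one of the two pairs
$$(1,w_x),\,(1,w_z)\qquad\text{and}\qquad(\rho(x),w_x),\,(\rho(z),w_z)$$
is a collision of $g$. Suppose that neither is.

By Fact 1, $z$ differs from $x$ on every variable on which $y$ does. Since $z\neq y$, it differs from $x$ on at least one more. So the copies of variables contribute at least $\omega$ more to $H(x,z)$ than to $H(x,y)$.

Next, every tag that separates $x$ from $y$ also separates $x$ from $z$. This is clear for the cluster tag. If the salt tag separates $x$ from $y$, then $w_x\ne w_y$, hence $w_x\neq w_z$, and hence $g(1,w_x)\neq g(1,w_z)$. For the pair tags, note that $x\neq z$. So $x$ and $z$ differ in their site or in their pair of role and salt. In either case their keys differ, and so do all their pair tags.

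Lemma 2(i) now gives $H(x,z)-H(x,y)\geqslant\omega-109\cdot QL/2>0$. This contradicts the gain being positive. □

Nevertheless, manipulations abound. From now on $\pi$ is uniformly random. Any three distinct points of $\mathbb F_2^{k+2}$ are affinely independent, so $\pi$ sends them to a uniformly random triple of distinct points. In particular, $g$ takes the same value on two given distinct inputs with probability at most $2^{-\lambda}$.

**Lemma 4.** *With probability at least $1-6n2^{-\lambda/2}$ over $\pi$, at all but a $2^{-\lambda/2}$-fraction of the profiles, every agent can manipulate the PBP with gain above $\delta|\Phi^+|$.*

*Proof.* Fix an agent, and draw both $\pi$ and the profile at random. It suffices to show that she lacks such a manipulation with probability at most $6\cdot2^{-\lambda}$. The claim then follows from a union bound and Markov's inequality.

Let $x$ be her ballot, $y$ the truthful outcome, and $R$ the set of salts she can bring about. The expected number of salt variables on which she is pivotal is $\theta k\geqslant16\lambda$. By Chernoff's bound, $|R|\geqslant2^{4\lambda}$ except with probability $2^{-\lambda}$. Also, $w_x\neq w_y$ except with probability $(3/4)^k\leqslant2^{-\lambda}$. Fix a profile with both properties. By Fact 1, $w_x\notin R$.

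Except with probability $2\cdot2^{-\lambda}$ over $\pi$, the ballots $x$ and $y$ have different salt tags and different keys.

Let $u=\pi(1,w_x)$, and let $C$ be the set of points with the same $\bar h$-value as $u$. As $\bar h$ takes at most $2^{2\lambda}$ values, $|C|>2^{k+2-3\lambda}$ except with probability $2^{-\lambda}$. Condition on such a $u$. For each $w\in R$, the event $\pi(1,w)\in C$ has probability
$$\mu=\frac{|C|-1}{2^{k+2}-1}\geqslant2^{-3\lambda},$$
and any two of these events have non-positive covariance. By Chebyshev's inequality, the probability that none occurs is at most $1/(\mu|R|)\leqslant2^{-\lambda}$.

Outside these six exceptional events, the agent can change the salt of the outcome to some $w$ with $g(1,w)=g(1,w_x)$, leaving its cluster and label unchanged. The new outcome $z$ agrees with $x$ on the salt tag. It is no worse than $y$ on the pair tags, since $y$ differed from $x$ on all of them. So $D(x,z)<D(x,y)$, and Lemma 2(ii) applies. □

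### 3.4 The Dictatorship Theorem

Call a domain *thick* if, for every $(v,c)$, it contains $(v,c,w)$ for at least four fifths of the salts $w$. Every domain that omits at most a fraction $2^{-m-\ell}/5$ of the ballots is thick. This fraction does not depend on $\lambda$.

A *quartet* consists of four ballots $q_1,q_2,q_3,q_4$ with a common key, where $q_r$ has role $r$. A domain is *rich* if, for every square and every ordering $a_1,a_2,a_3,a_4$ of its corners, it contains a quartet with $q_r\in a_r$ for all $r$.

**Lemma 5.** *With probability at least $1-2^{-\lambda}$ over $\pi$, every thick domain is rich.*

*Proof.* Let $\nu$ be the distribution of $\bar h(u)$ for uniform $u$, and $\nu_r$ that of $g(r,w)$ for uniform $w$. For each value $t$, the number $\nu_r(t)$ is an average of $2^k$ indicators with mean $\nu(t)$ and non-positive covariances. Therefore
$$\mathbb E_\pi\|\nu_r-\nu\|_1\leqslant\sum_t\sqrt{\nu(t)/2^k}\leqslant2^{\lambda-k/2}.$$
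Except with probability $80\cdot2^{\lambda-k/2}\leqslant2^{-\lambda}$, all four distances are below $1/20$. Assume that they are.

Take a thick domain $\mathcal D$ and an ordering $a_1,\ldots,a_4$ of the corners of a square. Choose a label $c$ that names the two coordinates of this square and gives role $r$ to $a_r$. Put $Y_r=\{g(r,w)\mid(a_r,c,w)\in\mathcal D\}$. Then $\nu_r(Y_r)\geqslant4/5$, so $\nu(Y_r)>3/4$. Hence the four sets have a common element, which provides the quartet. □

We now determine how a member of a quartet ranks the outcomes. Two ballots with the same key and roles $r<s$ agree on the pair tag for $r,s$ and on no other pair tag, and their clusters are at distance 1 or 2. Two ballots with different keys agree on no pair tag. This gives the following values:

| Relation between $x$ and $y$ | $D(x,y)$ |
|---|---|
| same cluster | at most $85$ |
| same key, roles $r<s$ | between $110-\kappa_{rs}$ and $113-\kappa_{rs}$ |
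| different keys, clusters at distance $d\geqslant1$ | $108+2d$ or $109+2d$ |

The six intervals in the middle row are disjoint and lie between 86 and 109. Given a quartet with $q_r\in a_r$, let $T_r\subseteq a_r$ be the set of all ballots with the key and role of $q_r$. Each member then ranks the ballots in blocks, with every ballot of an earlier block strictly $D$-closer to it than every ballot of a later block:
$$\begin{array}{llllll}
q_1:&a_1,&T_2,&T_3,&T_4,&\text{the rest}\\
q_2:&a_2,&T_3,&T_1,&T_4,&\text{the rest}\\
q_3:&a_3,&T_2,&T_1,&T_4,&\text{the rest}\\
q_4:&a_4,&T_3,&T_1,&T_2,&\text{the rest}
\end{array}\tag{2}$$

For the next two lemmas, let $F$ be a $\delta$-unanimous and $\delta$-strategy-proof procedure on a rich domain. All reports are taken from that domain, which meets every cluster. By Lemma 2(ii), no agent can bring the outcome $D$-closer to her ballot by lying, and $D(x,F(x,\ldots,x))=0$. We shall use three consequences.

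- **(P1)** If everyone reports $q_r$, then the outcome lies in $T_r$.
- **(P2)** If the outcome lies in cluster $a$ and an agent switches to a ballot in $a$, then the outcome stays in $a$. Otherwise, with the new ballot as her true one, she would gain by switching back.
- **(P3)** A coalition whose members all hold the same ballot $x$ cannot bring the outcome $D$-closer to $x$ by lying together. Indeed, if they return to $x$ one at a time, no step increases the distance.

A nonempty coalition is *decisive* if, whenever its members all report ballots from one cluster, the outcome lies in that cluster. The coalition of all agents is decisive by (P1) and (P2).

**Lemma 6.** *If the agents are split into nonempty coalitions $A$ and $B$, then one of the two is decisive.*

*Proof.* Write $F(x,y)$ for the outcome when $A$ reports $x$ and $B$ reports $y$. For distinct clusters $a,b$, write $a\to_A b$ if $F(x,y)\in a$ for some $x\in a$ and $y\in b$. Write $b\to_B a$ if $F(x,y)\in b$ for some such $x$ and $y$.

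*Step 1: $a\to_A b$ and $b\to_B a$ cannot both hold.* Suppose $F(x,y)\in a$ and $F(x',y')\in b$, where $x,x'\in a$ and $y,y'\in b$. By (P2), $F(x',y)$ would lie in both clusters.

*Step 2: if $a$ and $b$ are corners of a square, then one of the two holds.* Take a quartet with $a_1=a$ and $a_2=b$. At $(q_1,q_2)$, coalition $A$ can obtain an outcome in $T_2$ by reporting $q_2$. By (P3) and (2), $F(q_1,q_2)\in a\cup T_2\subseteq a\cup b$.

*Step 3: if $a,b,b'$ are distinct corners of a square, then $a\to_A b$ implies $a\to_A b'$, and likewise for $B$.* Take a quartet with $a_1=a$, $a_2=b$ and $a_3=b'$. By Step 1 and the argument of Step 2, $F(q_1,q_2)\in a$. At $(q_1,q_3)$, coalition $A$ can obtain an outcome in $T_3$, so $F(q_1,q_3)\in a\cup T_2\cup T_3$. But $q_2$ ranks $T_2$ and $T_3$ above all of $a$. If $F(q_1,q_3)$ were in $T_2\cup T_3$, then $B$ would gain at $(q_1,q_2)$ by reporting $q_3$. So $F(q_1,q_3)\in a$.

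*Step 4: the same coalition wins all pairs in all squares.* Within a square, the truth of $a\to_A b$ does not depend on $b$, by Step 3. It does not depend on $a$ either, since it is the negation of $b\to_B a$. So it is the same for all ordered pairs of distinct corners. Any two edges of the cube with a common vertex lie in a square, and the cube is connected. Hence, after exchanging the names $A$ and $B$ if necessary, $a\to_A b$ holds whenever $a$ and $b$ are at distance 1 or 2.

*Step 5: $F(x,y)$ always lies in the cluster $a$ of $x$.* Suppose it lies in $b\neq a$. By (P2), $F(x,y')\in b$ for all $y'\in b$. So $b\to_B a$, and the distance $d$ between $a$ and $b$ is at least 3. Let $b'$ be a neighbour of $b$ at distance $d-1$ from $a$. As $b'\to_A b$, there are $x'\in b'$ and $y'\in b$ with $F(x',y')\in b'$. No ballot in $b$ has the key of $x$, so
$$D(x,F(x',y'))\leqslant109+2(d-1)<108+2d\leqslant D(x,F(x,y')).$$
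This contradicts (P3).

Finally, consider any profile at which all members of $A$ report ballots in $a$. If the outcome were in $b\neq a$, then it would stay there when all members of $B$ switch to one ballot $y\in b$. But the resulting profile can also be reached from $(x,y)$, with $x\in a$, by switches within $a$. By Step 5 and (P2), its outcome lies in $a$. This contradiction shows that $A$ is decisive. □

Lemma 6 still leaves room for majority-like procedures. The fourth role rules them out.

**Lemma 7.** *Some single agent is decisive.*

*Proof.* Take a minimal decisive coalition, and suppose that it splits into nonempty sets $A$ and $B$. Let $C$ consist of the remaining agents. Neither $A$ nor $B$ is decisive, so $B\cup C$ and $A\cup C$ are, by Lemma 6. In particular, $C$ is nonempty. Thus the union of any two of $A,B,C$ is decisive.

Take any quartet. If two of the coalitions report $q_r$ and the third reports $q_s$ with $s\neq r$, then the outcome lies in $T_r$. Indeed, it lies in $a_r$ by decisiveness, the third coalition could obtain an outcome in $T_r$ by (P1), and $q_s$ ranks $a_r\setminus T_r$ below $T_r$.

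List reports in the order $A,B,C$. At $(q_1,q_4,q_3)$, each of $A$ and $B$ can obtain an outcome in $T_3$ by reporting $q_3$. By (P3) and (2), the outcome lies in
$$(a_1\cup T_2\cup T_3)\cap(a_4\cup T_3)=T_3.$$
At $(q_1,q_4,q_2)$, coalition $C$ can therefore obtain an outcome in $T_3$ by reporting $q_3$. Coalition $A$ can obtain one in $T_2$ by reporting $q_2$. So the outcome lies in
$$(a_2\cup T_3)\cap(a_1\cup T_2)=T_2.$$
But $B$ can obtain an outcome in $T_1$ by reporting $q_1$, and $q_4$ ranks $T_1$ above $T_2$. This contradicts (P3). □

### 3.5 Computational Strategy-Proofness

We can now assemble the main result. It requires no assumption on $h$.

**Theorem 8.** *Let $n\geqslant3$ be odd, $m\geqslant2$ and $\lambda\geqslant1$. Let $h:\{0,1\}^{16n\lambda+2}\to\{0,1\}^\lambda$ be given by formulas, and put $\delta=1/(4(m+110))$ and $\varepsilon=43/(m+109)$. The agenda $\Phi=\Phi(h,\pi)$ can be built in polynomial time and is closed under variables. For every $\pi$:*

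*(i) any manipulation of the PBP yields a collision of $h$ in polynomial time.*

*Moreover, with probability at least $1-7n2^{-\lambda/2}$ over $\pi$:*

*(ii) at all but a $2^{-\lambda/2}$-fraction of the profiles, every agent can manipulate the PBP with gain above $\delta|\Phi^+|$;*

*(iii) under every $\delta$-unanimous and $\delta$-strategy-proof procedure on a thick domain, one fixed agent decides all $m$ main variables. In particular, the procedure is $\varepsilon$-dictatorial and not anonymous.*

*Proof.* Parts (i) and (ii) are Lemmas 3 and 4. Part (iii) follows from Lemmas 5 and 7, together with Lemma 2(iii). Anonymity fails because exchanging the ballots of the decisive agent and of an agent in another cluster changes the outcome. □

**Corollary 9.** *Suppose Assumption 1 holds. Let $n\geqslant3$ (odd) and $m\geqslant2$ be polynomially bounded, efficiently computable functions of $\lambda$. Then there is an agenda generator for which the PBP is computationally strategy-proof, although (ii) and (iii) of Theorem 8 hold except with negligible probability.*

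*Proof.* Sample $h$, fixing surplus input bits to $0$ if necessary. Sample $\pi$ and output $\Phi(h,\pi)$. By Theorem 8(i), an efficient algorithm that finds manipulations gives an efficient algorithm that finds collisions with the same probability. □

For a large constant $m$, the dictator decides 99% of the agenda, and the gains that nobody can find are a constant fraction of it. For $m$ much larger than $n\lambda$, the dictator decides all but a vanishing fraction of both the formulas and the variables.

## 4. Short Formulas and Backdoors

The formulas of Section 3 evaluate a hash function. In this section we show that very simple formulas already suffice to hide large and ubiquitous manipulations. We do not claim a dictatorship theorem for these agendas. The number of agents is now fixed, and $N$ is the security parameter.

### 4.1 Problem Definition

Let $A$ be an $M\times N$ matrix over $\mathbb F_2$ whose rows $A_t$ are independent, uniformly random vectors with exactly five ones. In the *uniform* case, $b\in\mathbb F_2^M$ is uniformly random. In the *planted* case, $b=As+\eta$. Here the secret $s\in\mathbb F_2^N$ is uniform, and the entries of $\eta$ are independently $1$ with probability $1/4$.

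**Assumption 2.** *For every positive integer $C$ and $M=CN^2$, every efficient algorithm distinguishes uniform from planted pairs $(A,b)$ with advantage $o(1)$.*

This is an instance of the sparse noisy parity assumption, which goes back to Feige (2002) and Alekhnovich (2003). Known efficient methods need about $N^{5/2}$ equations, and sum-of-squares lower bounds support hardness below that threshold (Kothari, Mori, O'Donnell, & Witmer, 2017; see also Bangachev, Bresler, Tiegel, & Vaikuntanathan, 2024). One cannot ask for negligible advantage, as two rows coincide with inverse-polynomial probability.

Fix an integer $K\geqslant16/\theta^5$, and put $M=50K^2N^2$ and $W=50KN$. Then $WN\leqslant\theta^5M/16$.

**Definition 6.** *A **module** has variables $p_0,p_1,\ldots,p_N$. It lists $M$ copies of $p_0$ and $W$ copies of each other variable. For each $t\leqslant M$, it also lists the parity of the five variables selected by $A_t$, with $p_0$ as a sixth variable if $b_t=1$. The agenda $\Psi=\Psi(A,b)$ consists of $N$ modules on disjoint sets of variables.*

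This agenda is closed under variables, and $|\Psi^+|\leqslant3NM$. Write $|e|$ for the number of ones in a vector $e$. If two ballots differ by $(e_0,e)\in\mathbb F_2\times\mathbb F_2^N$ on a module, then that module contributes
$$\Delta(e_0,e)=Me_0+W|e|+|Ae+e_0b|$$
to their Hamming distance.

### 4.2 Uniform and Planted Agendas

**Lemma 10.** *In the uniform case, the PBP is strategy-proof on $\Psi$ with probability $1-o(1)$.*

*Proof.* By Fact 1(i), it suffices to show that changing a coordinate from $0$ to $1$ never decreases $\Delta$. This is clear for $e_0$. So fix $j\geqslant1$ and $(e_0,e)$ with $e_j=0$. Setting $e_j=1$ changes $\Delta$ by $W+\sum_tX_t$, where the variables
$$X_t=A_{tj}\,(-1)^{A_te+e_0b_t}\in\{-1,0,1\}$$
are independent and satisfy $\mathbb E X_t^2=5/N$.

If $e_0=1$, then $\mathbb EX_t=0$. If $e_0=0$, then $\mathbb EX_t$ is $5/N$ times the expected product of the signs $(-1)^{e_i}$ at four distinct random indices $i\neq j$. Were the indices drawn with replacement, this expected product would be a fourth power, and so non-negative. The two ways of drawing are at total variation distance at most $6/(N-1)$. In both cases we thus have, for large $N$,
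$$\mathbb E\sum_tX_t\geqslant-\frac{60M}{N(N-1)}\geqslant-\frac W2.$$
By Bernstein's inequality, the probability that $\Delta$ decreases is at most
$$\exp\left(-\frac{(W/2)^2}{10M/N+2W/3}\right)=\exp\left(-\frac{625K^2N^2}{500K^2N+100KN/3}\right)\leqslant \exp(-N).$$
There are only $N2^N$ choices of $j$ and $(e_0,e)$, so a union bound completes the proof. □

**Lemma 11.** *In the planted case, with probability $1-o(1)$ over the agenda and a random profile, every agent who knows $s$ can compute in polynomial time a manipulation with gain at least $\theta^5|\Psi^+|/120$.*

*Proof.* For $u\in\mathbb F_2^N$, put $\gamma(u)=1-2|u|/N$. The entries of $Au+\eta$ are independent, and each is $1$ with probability $\frac12-\frac14\gamma(u)^5+O(1/N)$. Apply Hoeffding's inequality with deviation $MN^{-1/4}$, and take a union bound over $u$. With probability $1-o(1)$ we obtain, uniformly for all $u$,
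$$|Au+\eta|=M\left(\tfrac12-\tfrac14\gamma(u)^5+o(1)\right).\tag{3}$$

Fix an agent. Say that she *loses* a module if the truthful outcome disagrees with her on its variable $p_0$. This happens independently for each module, with probability $(1-\theta)/2\geqslant1/4$. So she loses at least $N/5$ modules with probability $1-o(1)$. Her lie is to add $s$ to her values for $p_1,\ldots,p_N$ in each module she loses.

In any module, let $e$ be the difference on $p_1,\ldots,p_N$ between her ballot and the truthful outcome. Let $e'$ be the corresponding difference when she adds $s$. The vector $e+s$ is uniform, because $s$ is independent of the profile. The vector $e'+s$ is zero where she is pivotal and uniform elsewhere, by Fact 1(ii). Hoeffding's inequality shows that, with probability $1-o(1)$, all $N$ modules satisfy
$$|\gamma(e+s)|\leqslant N^{-1/4}\qquad\text{and}\qquad|\gamma(e'+s)-\theta|\leqslant N^{-1/4}.$$
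Since $Ae+b=A(e+s)+\eta$, equation (3) shows that, for large $N$, her gain in each lost module is
$$\Delta(1,e)-\Delta(1,e')\geqslant M\left(\theta^5/4-o(1)\right)-WN\geqslant\theta^5M/8.$$
Her total gain is at least $\theta^5NM/40\geqslant\theta^5|\Psi^+|/120$. A union bound covers all $n$ agents. □

The two cases thus behave in opposite ways, but Assumption 2 says that they look the same.

**Theorem 12.** *Fix an odd $n\geqslant3$ and suppose Assumption 2 holds. The planted agendas $\Psi(A,b)$, which consist of parity formulas in at most six variables each, have the following properties:*

*(i) with probability $1-o(1)$, at a random profile, every agent who knows $s$ can efficiently manipulate the PBP with gain at least $\theta^5|\Psi^+|/120$;*

*(ii) every efficient algorithm has advantage $o(1)$ in distinguishing them from the uniform agendas, on which the PBP is strategy-proof with probability $1-o(1)$;*

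*(iii) every efficient algorithm that is given only the agenda finds a manipulation of the PBP, at any profile, with probability $o(1)$.*

*Proof.* Part (i) is Lemma 11. Part (ii) follows from Lemma 10 and Assumption 2, as $\Psi$ is computed efficiently from $(A,b)$. For (iii), a proposed manipulation can be checked in polynomial time, and in the uniform case one exists with probability $o(1)$. An algorithm violating (iii) would therefore violate (ii). □

So whoever draws up an agenda can reserve the ability to manipulate for herself, and no efficient inspection of the agenda will reveal that she has done so.

## 5. The Distance-Based Procedure

Endriss et al. (2012, Section 7) considered it conceivable that winner determination for the DBP is easy on most typical instances while manipulation is not. For a suitable distribution of agendas, this is indeed so. As no impossibility theorem is at stake here, the cheap device of hiding a few judgment sets is enough.

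**Theorem 13.** *Fix an odd $n\geqslant3$ and suppose that one-way functions exist. There is an agenda generator with the following properties:*

*(i) a polynomial-time algorithm, which never gives a wrong answer, computes the outcome of the DBP at a random profile except with negligible probability;*

*(ii) every efficient algorithm decides whether the DBP can be manipulated at a random profile with success probability at most $1/2+o(1)$;*

*(iii) the DBP is computationally strategy-proof.*

*Proof.* One-way functions yield a pseudorandom generator (Håstad, Impagliazzo, Levin, & Luby, 1999). This is a polynomial-time map $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ whose value at a random seed cannot be efficiently distinguished from a uniform string with non-negligible advantage. Toss a fair coin, and accordingly let $y$ be either such a value or a uniform string. In the second case, $y$ has a preimage with probability at most $2^{-\lambda}$.

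Using the Cook–Levin construction, build a formula $\chi$ whose models, restricted to variables $s_1,\ldots,s_\lambda$, are exactly the preimages of $y$. Conjoin $\lambda$ fresh variables, so that $\chi$ holds under at most a $2^{-\lambda}$-fraction of the assignments. Let $o_1,\ldots,o_R$ be the complete conjunctions of literals over $\lceil\log_2\lambda\rceil$ further variables. The agenda lists $\lambda+1$ copies of each $\neg\chi\wedge o_j$, and one copy of each $\chi\wedge s_j$ and each $\chi\wedge\neg s_j$.

The judgment sets are $E_1,\ldots,E_R$, in which $\chi$ is false, and one set $Z_s$ for each preimage $s$ of $y$. The sets $E_j$ are at mutual distance $2\lambda+2$. Each $Z_s$ is at distance $2\lambda+1$ from all of them. Assume that $2\lambda+2>n$.

Call a profile *plain* if it consists of sets $E_j$ only. At a plain profile, $Z_s$ has total distance $n(2\lambda+1)>(n-1)(2\lambda+2)$, so it loses to any submitted set. The DBP is therefore the plurality rule with a fixed tie-breaking order. Plain profiles are easy to recognise, and a random profile is plain except with probability $n2^{-\lambda}$. This proves (i).

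At a plain profile, no agent gains by reporting another $E_j$, because she cannot make her own set win by withdrawing her support. So every manipulation contains some $Z_s$, from which a preimage of $y$ can be read off. Finding one with non-negligible probability would distinguish the two kinds of $y$. This proves (iii).

With probability $1-o(1)$, a random profile is plain and consists of $n$ different sets. If $y$ has no preimage, this profile cannot be manipulated. If $y=G(s)$, let an agent whose set does not win report $Z_s$. The total distance of $Z_s$ becomes $(n-1)(2\lambda+1)$. That of any other $Z_{s'}$ is larger. So is that of any $E_j$, which is at least $(n-2)(2\lambda+2)+2\lambda+1$. Hence $Z_s$ wins and she gains. Manipulability thus reveals the coin except with probability $o(1)$, and (ii) follows from the pseudorandomness of $G$. □

## 6. Related Work: Complexity as a Barrier to Manipulation

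In JA, the NP-hardness result of Endriss et al. (2012) has been extended to other premise-based rules and preference models by Baumeister, Erdélyi, Erdélyi, and Rothe (2015). De Haan (2017) showed that manipulating the DBP is complete for the second level of the polynomial hierarchy. These are worst-case results, and they are compatible with manipulation being easy at most profiles.

In voting, average-case analysis has mostly spoken against protection (Conitzer & Sandholm, 2006; Procaccia & Rosenschein, 2007). The strongest such results are the quantitative Gibbard–Satterthwaite theorems (Friedgut, Kalai, Keller, & Nisan, 2011; Isaksson, Kindler, & Mossel, 2012; Mossel & Rácz, 2015). Their bounds are polynomial in the number of alternatives, which in our setting is exponential, so there is no conflict with Corollary 9.

The closest precursor on the positive side is the work of Elkind and Lipmaa (2005), who used one-way functions to modify voting rules so that certain manipulation instances become hard. Their guarantee concerns specially constructed profiles, whereas Definition 3 covers every profile an adversary can produce. On the other hand, they engineer the rule, while we keep a standard rule and engineer the agenda. The idea of requiring truthfulness only of computationally limited agents also appears in mechanism design with payments (Nisan & Ronen, 2007). We know of no earlier setting in which strategy-proofness forces a near-dictatorship while an efficient anonymous and unanimous rule meets Definition 3.

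Strategy-proofness for Hamming preferences was studied by Dokow and Falik (2012). Impossibility theorems are known for particular spaces, including large cycles (Dokow, Feldman, Meir, & Nehama, 2012) and rankings (Lederer, 2026). Our Lemma 6 adapts the propagation of decisiveness used for linked domains by Aswal, Chatterji, and Sen (2003). Their theorem does not apply directly, since our agents need not rank the other clusters as wholes. The configuration in Lemma 7 was suggested by facility location on a circle (Schummer & Vohra, 2002).

Hiding a nearly satisfied system of sparse parity equations, as in Section 4, follows Alekhnovich (2003). The notion of an undetectable backdoor is borrowed from the work of Goldwasser, Kim, Vaikuntanathan, and Zamir (2022) on machine learning.

## 7. Conclusions and Future Work

Under standard cryptographic assumptions, complexity can be a real barrier to manipulation in JA. On the agendas of Theorem 8, strategy-proofness and unanimity lead to a near-dictatorship, even if both are only approximate. Majority voting on the premises can be manipulated almost everywhere. Yet if the underlying hash function is collision-resistant, no efficient agent finds a manipulation, except with negligible probability. Theorem 12 shows that the same phenomenon can be abused by whoever writes the agenda.

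Our results are restricted to single manipulators, Hamming preferences and constructed agendas, and several questions remain. Can the dictatorship theorem and computational strategy-proofness be obtained together with formulas in boundedly many variables? Does Theorem 8 have a counterpart for the DBP, for which we have only been able to hide individual judgment sets? And is there a broad class of agendas on which every efficient procedure that can be manipulated can also be manipulated efficiently? Identifying such a class would show where the negative lessons from voting carry over to JA.
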